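\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\title{The Test-Time Cost of OOD Generalization in\\ Meta-Learning and Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

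\begin{abstract}
We study how much a meta-learner loses when its test tasks are perturbations of its training tasks. Liu (2025) states a bound in which a shift of $\ve$ nats per sample costs $O(\sqrt\ve)$, whatever the number $m$ of samples per task. That bound fails for general learners, and the known valid bounds pay $\sqrt{m\ve}$. We show that, under a bounded density ratio, every meta-learner has a black-box modification that pays $O(\sqrt\ve)$ and uses $O(m)$ test samples. More generally, with $\Theta(k)$ extra samples the cost is $(1+m/k)\sqrt\ve+mu$, where $u$ is the mass of a training task that the test task fails to cover. This is minimax optimal when $k\gtrsim m$, and also when $k\gtrsim\sqrt m$ and $\ve\gtrsim1/m$. For online meta-reinforcement learning with $Km$ test episodes, we show that the optimal cost is $\sqrt\ve+m\ve/\log K$, even under a bounded density ratio.
\end{abstract}

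\section{Introduction}

A meta-learner uses $n$ training tasks to produce a base learner, which then adapts to a new task from $m$ samples. When the new task comes from a different environment, two things change. The final hypothesis is scored on a different distribution, and the base learner receives different data. If the KL divergence per sample is $\ve$, the first effect costs $O(\sqrt\ve)$. The second can be much larger, because the input of the base learner has moved by $m\ve$ nats.

The transfer meta-learning bound of \citet{jose2022} accordingly pays $\sqrt{m\ve}$ for such a shift, and is vacuous once $\ve\gtrsim1/m$. The main theorem of \citet{liu2025} states a much better out-of-distribution (OOD) bound, of order $\sqrt{\ve+\mathrm{MI}/(nm)}$, where MI is a mutual information. The same paper gives a companion bound for meta-reinforcement learning (meta-RL). As we explain below, the main theorem does not hold for general learners. This raises the question of whether its rate can be attained, and at what price.

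We answer by a reduction that treats the learner as a black box and assumes nothing about the size of the hypothesis space. A somewhat larger sample from the test task contains a subset that is distributed almost like a sample from the training task. We cannot identify this subset, since both tasks are unknown. With a constant-factor larger sample, however, it can be specified with only $O(m\ve)$ nats relative to a fixed prior, and a validation set of size $m$ can pay for those nats at cost $O(\sqrt\ve)$. Running a learner on all subsets and then selecting is the approach of \citet{bendavid2023} to additive contamination. The new ingredient is a selection cost governed by the divergence, together with lower bounds showing that this cost is the right one. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:upper}, we prove that every meta-learner can be modified to satisfy the bound of \citet{liu2025}, with a smaller information term, a transport cost as the shift term, and an explicit remainder. Under a bounded density ratio, $O(m)$ test samples reduce the shift cost from $\sqrt{m\ve}$ to $O(\sqrt\ve)$.
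\item In Section~\ref{sec:lower}, we show that with $m+4k$ test samples the minimax OOD gap has order $\min\{1,\sqrt{B/m}+(1+m/k)\sqrt\ve+mu\}$ over a wide range of parameters. Here $B$ is the information per task and $u$ is the uncovered mass. The lower bound applies to every procedure, even one that knows both environments.
\item In Section~\ref{sec:rl}, we prove a meta-RL bound that contains the one of \citet{liu2025} and can be finite for environments with disjoint supports. With $Km$ online episodes the optimal shift cost has order $\min\{1,\sqrt\ve+m\ve/\log K\}$. Offline meta-RL with bounded importance weights retains the supervised rate.
\end{itemize}

\section{Problem Formulation}

We use the models of \citet{liu2025}, and add a budget for data from the test task.

\subsection{Preliminaries}

All spaces are standard Borel and all logarithms are natural. We write $D$, $\TV$, $I$ and $\Ent$ for KL divergence, total variation distance, mutual information and entropy. A variable $X$ is $\sigma$-sub-Gaussian if $\log\E e^{\lambda(X-\E X)}\le\lambda^2\sigma^2/2$ for all real $\lambda$. The notation $\asymp$ hides universal constant factors. For $\tau\ll\mu$ and $c>1$, the hockey-stick divergence is
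\[
\mathsf E_c(\tau\|\mu):=\E_\mu\Big(\frac{d\tau}{d\mu}-c\Big)_+ .
\]
It vanishes exactly when $d\tau/d\mu\le c$. Since $x\log x-x+1\ge(x-c)_+\log c$ by convexity,
\begin{equation}\label{eq:hockey}
\mathsf E_c(\tau\|\mu)\le D(\tau\|\mu)/\log c .
\end{equation}

\subsection{Meta-Learning}

A task is a distribution on samples. Training tasks $\tau_1,\dots,\tau_n$ are i.i.d.\ from an environment $\cT$, with datasets $Z_i=(S_{i,j})_{j\le m}\sim\tau_i^{\otimes m}$. The meta-learner outputs $\theta\sim P_{\theta|Z_{1:n}}$, and the base learner outputs $W_i\sim P_{W|Z_i,\theta}$. The empirical meta-risk is
\[
L_{Z_{1:n}}(\theta):=\frac1n\sum_{i=1}^n\E_{W_i\sim P_{W|Z_i,\theta}}\Big[\frac1m\sum_{j=1}^m\ell(W_i,S_{i,j})\Big].
\]
An independent test task $\mu$ is drawn from $\cU$, and $L_\mu(w):=\E_{S\sim\mu}\ell(w,S)$. A \emph{test-time procedure} receives $Z_{1:n}$, $\theta$ and i.i.d.\ samples from $\mu$, and returns $\widehat W$. Its OOD gap is
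\[
\gap:=\E L_\mu(\widehat W)-\E L_{Z_{1:n}}(\theta).
\]
The \emph{unmodified} procedure runs the base learner once on $m$ samples. Its gap is, up to sign, the quantity $\mathrm{gen}_{\mathrm{ood}}$ of \citet{liu2025}. Our procedures use $m+4k$ samples, for an integer $k\ge1$.

For a coupling $\Gamma$ of $\cT$ and $\cU$, define the per-sample shift and the uncovered mass by
\[
D_\Gamma:=\E_{(\tau,\mu)\sim\Gamma}D(\tau\|\mu),\qquad
u_\Gamma:=\E_{(\tau,\mu)\sim\Gamma}\,\mathsf E_{1+k/m}(\tau\|\mu).
\]
The coupling is used only in the analysis. We measure information by
\[
\cI:=I(W_{1:n};Z_{1:n}\mid\tau_{1:n})\le I(\theta,W_{1:n};Z_{1:n}),
\]
where the inequality follows from the Markov chain $\tau_{1:n}\to Z_{1:n}\to(\theta,W_{1:n})$. Unlike the right-hand side, $\cI$ does not charge the learner for identifying its task.

\subsection{Meta-Reinforcement Learning}

A task is now an MDP $\cM$ with initial distribution $\rho$, transition kernel $\mathcal P$, and reward distributions $r(s,a)$ on $[0,1]$. The reward and the next state are independent given $(s,a)$. All tasks share finite state and action spaces, a discount $\gamma$, and steps $h=0,\dots,H$. The expected return $J(\pi,\cM)$ lies in $[0,V]$, where $V:=\sum_{h=0}^H\gamma^h\le1/(1-\gamma)$.

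The meta-learner maps $\cM_{1:n}\sim\cT^{\otimes n}$ to $\theta$. Given $\theta$, the base learner interacts adaptively with a task for at most $m$ episodes and returns a policy parameter $\phi\sim P_{\phi|\cM,\theta}$. Put $J_\cM(\theta):=\E_{\phi\sim P_{\phi|\cM,\theta}}J(\pi_\phi,\cM)$. A test-time procedure that returns $\widehat\phi$ on $\cM'\sim\cU$ has
\[
\gap:=\E\Big[\frac1n\sum_{i=1}^nJ_{\cM_i}(\theta)\Big]-\E J(\pi_{\widehat\phi},\cM').
\]
We compare two MDPs through
\[
d(\cM,\cM'):=D(\rho\|\rho')+(H+1)\max_{s,a}\big\{D(\mathcal P(\cdot|s,a)\|\mathcal P'(\cdot|s,a))+D(r(s,a)\|r'(s,a))\big\}.
\]
By the chain rule, the laws in $\cM$ and $\cM'$ of $j$ episodes of any adaptive agent have KL divergence at most $j\,d(\cM,\cM')$. The quantity $d$ comes from Lemma~4 of \citet{liu2025}. It controls divergences between trajectories but not between environments: point masses on two different MDPs have infinite KL divergence.

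\section{Out-of-Distribution Generalization in Meta-Learning}\label{sec:ml}

We first show why the learner has to be modified. We then give the modification and prove that it is optimal.

\subsection{Limits of the Unmodified Learner}

Let $P_{Z_{1:n}}$ and $Q_{Z_{1:n}}$ be the laws of the meta-dataset under $\cT$ and $\cU$. Theorem~1 of \citet{liu2025}, applied to $\ell$ and to $-\ell$, states that for a $\sigma$-sub-Gaussian loss the unmodified procedure satisfies
\begin{equation}\label{eq:liu}
|\gap|\le\sqrt{\frac{2\sigma^2\big(I(\theta,W_{1:n};Z_{1:n})+D(P_{Z_{1:n}}\|Q_{Z_{1:n}})\big)}{nm}} .
\end{equation}
That paper reads the normalized divergence as the per-sample divergence $D(\tau\|\mu)$.

\begin{restatable}{proposition}{propfalse}\label{prop:false}
For every $m$, each of the following cases contains a problem with losses in $[0,1]$ for which the unmodified procedure has $\gap\ge1/2$, while the right-hand side of \eqref{eq:liu} with $\sigma=1/2$ is at most $1/\sqrt{2m}$.
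\begin{enumerate}
\item[(i)] Each environment is a single task, $d\tau/d\mu\le1+1/m$, and $\theta$ is constant.
\item[(ii)] $\cT=\cU$, and the base learner returns $\theta$.
\item[(iii)] There is only one hypothesis.
\end{enumerate}
Replacing $\ell$ by $1-\ell$ reverses the sign of the gap.
\end{restatable}

The proof of \eqref{eq:liu} identifies a hypothesis adapted to the test task with one independent of it. It also treats samples that share a random task as independent. Each case above indicates a change that is needed. By (i), the base learner must be modified. By (ii), the rate $1/(nm)$ is not available if we only use outputs of the base learner at a fixed $\theta$. By (iii), no procedure can achieve the shift term $D(P_{Z_{1:n}}\|Q_{Z_{1:n}})/(nm)$. We use $D_\Gamma$, which equals that term for single-task environments and makes the per-sample reading precise in general.

\subsection{OOD Generalization via Subsample Aggregation}\label{sec:upper}

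Let $\sA$ be a randomized map from $m$ samples $z$ to a hypothesis. We consider two choices.
\begin{itemize}
\item \emph{Frozen:} $\sA(z)\sim P_{W|z,\theta}$, with the trained $\theta$.
\item \emph{Refitted:} replace a uniformly chosen $Z_i$ by $z$, rerun the meta-learner to get $\theta'$, and draw $\sA(z)\sim P_{W|z,\theta'}$. This treats the test task as a training task, as in multitask learning.
\end{itemize}
Define a prior $\Pi$ on the $m$-element subsets of $\{1,\dots,m+3k\}$ by the following scan. Visit the positions in order, keep each with probability $m/(m+k)$, and stop when $m$ have been kept. If $3k$ positions are discarded first, keep all the remaining ones.

\emph{Subsample aggregation} splits the test data into a pool $X$ of size $m+3k$ and a validation set of size $k$. For each $m$-element subset $F$, it independently draws $W_F\sim\sA(X_F)$ and computes the average validation loss $\widehat L_F$. It returns $W_F$ for an index $F$ drawn from
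\begin{equation}\label{eq:gibbs}
\widehat P(F)\propto\Pi(F)\,e^{-\beta\widehat L_F}.
\end{equation}
The \emph{tuning-free} variant instead lets $\widehat P$ minimize $\E_{F\sim P}\widehat L_F+2\sigma\sqrt{D(P\|\Pi)/k}$ over $P$. The following is our main result.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Suppose that for every $w$ and every test task $\mu$, the loss $\ell(w,S)$ is $\sigma$-sub-Gaussian under $S\sim\mu$ and $L_\mu(w)\in[0,1]$. Let $\ve>0$, let $\Gamma$ be any coupling of $\cT$ and $\cU$ with $D_\Gamma\le\ve$, and set $\beta=2\sqrt{m(m+k)\ve}/\sigma$. Then refitted subsample aggregation satisfies
\begin{equation}\label{eq:main}
\gap\le\sqrt{2\sigma^2\Big(\frac{\cI}{nm}+D_\Gamma\Big)}+\cR,
\end{equation}
where
\[
\cR:=\frac{2\sigma\sqrt{m(m+k)\ve}}{k}+e^{-\min\{m,k\}/4}\sqrt{\frac{m\ve}{2}}+m\,u_\Gamma .
\]
The frozen version satisfies the same bound with $\sqrt{I(\theta;Z_{1:n})/(2n)}$ added. The tuning-free variants satisfy these bounds for every $\cU$ and every $\Gamma$ with $D_\Gamma<\infty$, with $\ve=D_\Gamma$ and with $\sqrt2\,\cR+2\sigma/\sqrt k$ in place of $\cR$.
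\end{restatable}

Suppose that coupled tasks have $d\tau/d\mu\le2$ and that $k\ge m$, so that $u_\Gamma=0$. Fix $\sigma$ and take $\ve=D_\Gamma$. With $k=m$, the bound is $O\big(\sqrt{\cI/(nm)+D_\Gamma}\big)$. As $m$ and $k/m$ grow, it becomes
\[
(1+o(1))\sqrt{2\sigma^2\big(\cI/(nm)+D_\Gamma\big)} .
\]
This recovers the per-sample form of \eqref{eq:liu}, including its constant, with the smaller information term $\cI$.

For comparison, the shift term of \citet{jose2022} for losses in $[0,1]$ is $\sqrt{mD(\tau\|\mu)/2}$ on single-task environments. Theorem~\ref{thm:main} removes the factor $\sqrt m$, even with $\theta$ frozen. Plain hold-out selection among all subsets would not do so. Its union bound pays order $\sigma\sqrt{k^{-1}\log\binom{m+3k}{m}}$, which is constant at $k=m$ however small the shift. A change in task frequencies can be charged separately: apply the theorem to an intermediate environment $\cU'$ and add $\TV(\cU',\cU)$.

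\subsection{Minimax Optimality}\label{sec:lower}

Fix $n,m,k$. A \emph{problem} consists of a loss with values in $[0,1]$, two environments, a meta-learner and a base learner. Consider the problems that have $\cI\le nB$ and admit a coupling with $D_\Gamma\le\ve$ and $u_\Gamma\le u$. Define
\[
G(B,\ve,u):=\sup_{\text{problems}}\ \inf_{\text{procedures}}\ \gap ,
\]
where the procedure uses $m+4k$ test samples and may depend on the whole problem. By \eqref{eq:hockey}, we lose nothing by assuming $u\le\ve/\log(1+k/m)$.

\begin{restatable}{theorem}{thmminimax}\label{thm:minimax}
Let $B\ge2$, $0<\ve\le1$ and $0\le u\le\ve/\log(1+k/m)$. Suppose that either $k\ge m/4$, or both $k\ge64\sqrt m$ and $\ve\ge2^{13}/m$. Then
\[
G(B,\ve,u)\asymp\min\Big\{1,\ \sqrt{\frac Bm}+\Big(1+\frac mk\Big)\sqrt\ve+mu\Big\}.
\]
\end{restatable}

In this range, with $u=0$, the shift cost is of constant order until $k$ reaches order $m\sqrt\ve$. It then falls like $1/k$, and levels off at $\sqrt\ve$ when $k$ reaches order $m$. The term $mu$ shows that some coverage condition is necessary. If only $D_\Gamma\le\ve$ is assumed and $k\ge m/4$, the optimal shift cost has order $\min\{1,\sqrt\ve+m\ve/\log(1+k/m)\}$. The tuning-free variant attains the stated order throughout the range of the theorem, without knowing $B$, $\ve$ or $u$.

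\section{Out-of-Distribution Generalization in Meta-Reinforcement Learning}\label{sec:rl}

Subsample aggregation relies on two features of supervised data. One pool supports many runs of the learner, and one validation sample scores every hypothesis. Online interaction has neither feature, and the optimal rate changes.

\subsection{Generalization Bounds for Online Meta-Reinforcement Learning}

A \emph{tournament} of depth $0$ runs the base learner once. A tournament of depth $t+1$ runs two independent tournaments of depth $t$, with the same $\theta$ and on the same task, and obtains $\phi$ and $\phi'$. It plays $\pi_\phi$ for one episode and observes the discounted return $R$. It returns $\phi$ with probability $R/V$, and $\phi'$ otherwise. Depth $t$ uses fewer than $2^t(m+1)$ episodes and requires no knowledge of the shift.

\begin{restatable}{theorem}{thmrl}\label{thm:rl}
Let $\cT'$ be any environment, and let $\Gamma$ be a coupling of $\cT'$ and $\cU$ with $\E_\Gamma\,d(\cM,\cM')\le\ve$. The tournament of depth $t\ge0$ satisfies
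\[
\frac{\gap}{V}\le\sqrt{\frac{I(\theta;\cM_{1:n})}{2n}+\frac{D(\cT\|\cT')}{2}}+\sqrt{\frac\ve2}+\min\Big\{\sqrt{\frac{m\ve}{2}},\ \frac{2m\ve}{t}\Big\},
\]
where the second entry of the minimum is omitted when $t=0$.
\end{restatable}

Theorem~3 of \citet{liu2025} bounds the gap of the unmodified procedure by
\[
\frac{1}{1-\gamma}\sqrt{\frac{2I(\theta,\phi_{1:n};\cM_{1:n})}{n}+2D(\cT\|\cU)} .
\]
The choice $\cT'=\cU$, $\ve=0$, $t=0$ gives at most half of this, and uses no restriction on the base learner. This special case is the mismatch bound of \citet{masiha2021}, applied with tasks as samples. The choice $\cT'=\cT$ gives a bound in terms of the shifts in initial states, transitions and rewards, which can be small when $D(\cT\|\cU)=\infty$. There, one restart and one evaluation episode already replace $\sqrt{m\ve/2}$ by $2m\ve$. Further restarts help only logarithmically, and no other method does better.

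\begin{restatable}{theorem}{thmrllower}\label{thm:rllower}
There is a universal $c>0$ with the following property. Let $K\ge2$ be an integer with $168\log K\le m$, let $0<\ve\le1$, and fix any $n,H,\gamma$. There are environments $\cT,\cU$, a coupling with $\E_\Gamma\,d(\cM,\cM')\le\ve$, and an $m$-episode base learner with constant $\theta$, such that every procedure using at most $Km$ test episodes has
\[
\gap\ge cV\min\Big\{1,\ \sqrt\ve+\frac{m\ve}{\log K}\Big\}.
\]
Coupled MDPs differ only in their initial distributions, which satisfy $\rho\le2\rho'$.
\end{restatable}

For $K\ge4$, the tournament of depth $\lfloor\log_2K\rfloor-1$ fits the budget and matches this bound. The two settings are therefore separated. Take $\theta$ constant, $\cI=O(n)$, $\ve=1/m$, density ratio at most $2$, and five times the data of the base learner. The optimal gap is $O(m^{-1/2})$ in meta-supervised learning and $\Omega(V)$ in online meta-RL. The state and action spaces in Theorem~\ref{thm:rllower} grow with $K$ and $m$, so the theorem concerns bounds that do not depend on their sizes.

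\subsection{Generalization Bounds for Offline Meta-Reinforcement Learning}

Suppose now that the base learner receives $m$ i.i.d.\ episodes of a known behavior policy $\pi_b$. Identify each MDP with the law of one such episode, and define $u_\Gamma$ through these laws.

\begin{restatable}{corollary}{coroffline}\label{cor:offline}
Suppose that $\pi_b$ has full support and that $\prod_{h=0}^H\pi_\phi(a_h|s_h)/\pi_b(a_h|s_h)\le C$ for every $\phi$ and every trajectory. For $\ve>0$, frozen subsample aggregation with $m+4k$ logged test episodes and importance-weighted validation satisfies the bound of Theorem~\ref{thm:rl} with the minimum replaced by $\cR$, where $\sigma=C/2$.
\end{restatable}

In particular, when the episode laws have density ratio at most $2$, the shift costs $O(CV\sqrt\ve)$ with $5m$ logged episodes.

\section{Conclusion}

A per-sample OOD bound fails for an arbitrary meta-learner, but a black-box modification attains it when the test tasks cover the training tasks. We determined the number of extra samples this takes, and showed that online meta-RL has a strictly worse optimal rate. Two limitations remain. First, subsample aggregation calls the learner exponentially many times, and each call of the refitted version repeats meta-training, so the guarantee is statistical. Second, Theorem~\ref{thm:minimax} leaves open the case $k<m/4$ with $k<64\sqrt m$ or $\ve<2^{13}/m$, where we have only the upper bound.

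\appendix
\newpage
\tableofcontents

\section{Related Work}

\paragraph{Generalization Bounds for Meta-Learning.}
The mutual information method of \citet{russo2016} and \citet{xu2017} has been developed for in-distribution meta-learning by \citet{jose2021}, \citet{chen2021}, \citet{hellstrom2022} and \citet{wen2025}. For a single task under mismatch, \citet{wu2020} and \citet{masiha2021} obtain a per-sample KL term. Their hypothesis is trained on source data, so the input of the learner does not shift. We use their argument for the first term of \eqref{eq:main}. The closest results on shifted environments are those of \citet{jose2022} and \citet{liu2025}, both for the unmodified learner.

\paragraph{Black-Box Robustness and Rejection Sampling.}
\citet{bendavid2023} show that a learnable class of distributions remains learnable under additive contamination, by enumerating subsets and applying hypothesis selection. They also show that subtractive contamination can destroy learnability by erasing a rare identifying symbol. Our procedure follows their outline, and our lower bound for the term $mu$ is a quantitative version of their construction. \citet{block2023} analyze approximate rejection sampling through truncation and the hockey-stick divergence, and obtain rates of the form divergence over logarithm of budget. That an accepted index can be described at a cost near the KL divergence goes back to \citet{harsha2007}. Lemma~\ref{lem:select} needs a version with a pool of linear size and no additive cost per sample. The aggregation step is standard PAC-Bayes theory \citep{mcallester1999,catoni2007}. The lower bound for $(m/k)\sqrt\ve$ uses the strong converse method of channel coding \citep{wolfowitz1957}.

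\paragraph{Generalization Bounds for Meta-Reinforcement Learning.}
\citet{tamar2022} and \citet{rimon2022} bound the number of training tasks needed in distribution. \citet{simchowitz2021} study priors that are misspecified in total variation. Our tournament uses a proportional imitation rule, whose link to replicator dynamics is classical \citep{schlag1998}. Selecting among independent outputs in order to compete with a nearby distribution is also the subject of work on best-of-$N$ sampling \citep{huang2025}.

\section{Supporting Lemmas}

\begin{lemma}[Donsker--Varadhan; see \citealp{blm}]\label{lem:dv}
If $D(P\|Q)<\infty$ and $\E_Qe^f<\infty$, then $\E_Pf\le D(P\|Q)+\log\E_Qe^f$. For bounded $f$, equality holds when $dP\propto e^fdQ$. If $f$ is $s$-sub-Gaussian under $Q$, then $|\E_Pf-\E_Qf|\le\sqrt{2s^2D(P\|Q)}$. A function with values in $[0,1]$ is $\frac12$-sub-Gaussian, and in particular $\TV(P,Q)\le\sqrt{D(P\|Q)/2}$.
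\end{lemma}

The next lemma is standard, and we include its proof.

\begin{lemma}[Aggregation]\label{lem:agg}
Fix hypotheses $(w_F)$ whose losses are $\sigma$-sub-Gaussian under $\mu$, and a distribution $P$ on the indices. Let $L_F=L_\mu(w_F)$, and let $\widehat L_F$ be the average loss on $k$ i.i.d.\ samples from $\mu$. The rule \eqref{eq:gibbs} satisfies
\[
\E\,\E_{\widehat P}L_F\le\E_PL_F+\frac{D(P\|\Pi)}{\beta}+\frac{\beta\sigma^2}{2k}.
\]
The tuning-free rule satisfies $\E\,\E_{\widehat P}L_F\le\E_PL_F+2\sigma\sqrt{D(P\|\Pi)/k}+2\sigma/\sqrt k$.
\end{lemma}

\begin{proof}
Each $\xi_F=L_F-\widehat L_F$ is centered and $\sigma/\sqrt k$-sub-Gaussian. By Lemma~\ref{lem:dv},
\[
\E_{\widehat P}L_F\le\E_{\widehat P}\widehat L_F+\beta^{-1}D(\widehat P\|\Pi)+\beta^{-1}\log\E_\Pi e^{\beta\xi_F}.
\]
The rule \eqref{eq:gibbs} minimizes the sum of the first two terms, so we may replace $\widehat P$ by $P$ in them. By Jensen's inequality the last term has expectation at most $\beta\sigma^2/(2k)$. This proves the first claim.

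For the second, let $\Xi=\E_\Pi e^{k\xi_F^2/(4\sigma^2)}\ge1$. Writing $e^{x^2/2}=\E e^{xg}$ with $g$ standard normal gives $\E\Xi\le\E e^{g^2/4}=\sqrt2$. By Jensen's inequality and Lemma~\ref{lem:dv},
\[
\E_{\widehat P}L_F\le\E_{\widehat P}\widehat L_F+2\sigma\sqrt{D(\widehat P\|\Pi)/k}+2\sigma\sqrt{(\log\Xi)/k}.
\]
Again replace $\widehat P$ by $P$ in the first two terms and take expectations.
\end{proof}

The following lemma is the main step of the upper bound.

\begin{lemma}[Selection]\label{lem:select}
Let $D(\tau\|\mu)<\infty$ and $X\sim\mu^{\otimes(m+3k)}$. There is a distribution $P_X$ on $m$-element subsets, depending on $X$, such that for $F\sim P_X$,
\begin{align}
\E\,D(P_X\|\Pi)&\le\frac{2m(m+k)}{k}\,D(\tau\|\mu),\label{eq:selkl}\\
\TV\big(\mathrm{law}(X_F),\tau^{\otimes m}\big)&\le e^{-\min\{m,k\}/4}\sqrt{\frac{mD(\tau\|\mu)}{2}}+m\,\mathsf E_{1+k/m}(\tau\|\mu).\label{eq:seltv}
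\end{align}
\end{lemma}

\begin{proof}
Put $\delta=k/m$, $p=1/(1+\delta)$, $f=d\tau/d\mu$ and $\eta(x)=x\log x-x+1$, so that $D(\tau\|\mu)=\E_\mu\eta(f)$.

\emph{Step 1: truncation.} Let $u=\E_\mu(f-1-\delta)_+$. Then $u\le\E_\mu(f-1)_+=\E_\mu(1-f)_+$. If $u>0$, set
\[
f'=\min\{f,1+\delta\}+\frac{u}{\E_\mu(1-f)_+}\,(1-f)_+ .
\]
This is the density of a distribution $\tau'$ with $f'\le1+\delta$ and $\TV(\tau,\tau')=u$. The $m$-fold products are therefore within $mu$ in total variation. Since $f'$ lies between $f$ and $1$ pointwise, $D(\tau'\|\mu)\le D(\tau\|\mu)$. So it suffices to prove the lemma when $f\le1+\delta$.

\emph{Step 2: construction.} Define $P_X$ by the scan that defines $\Pi$, except that the coin at position $j$ keeps it with probability $pf(X_j)$. As before, no coins are tossed after $3k$ discards. The discard probability is $(1-p)\bar f(X_j)$, where
\[
\bar f=1+\frac{1-f}{\delta}\ge0,\qquad\E_\mu\bar f=1 .
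\]
The set $F$ and the sequence of coin outcomes determine each other.

\emph{Step 3: divergence.} We have $\eta(x)\le(x-1)^2$ for $x\ge0$. We also have $\eta(x)\ge(x-1)^2/(2+\delta)$ on $[0,1+\delta]$. For $x\le1$ this follows from $\eta''\ge1$, and for $x\ge1$ from $\log x\ge2(x-1)/(x+1)$. Since $1-p=p\delta$,
\[
D\big(\mathrm{Ber}(pf)\|\mathrm{Ber}(p)\big)=p\,\eta(f)+p\delta\,\eta(\bar f)
\le p\,\eta(f)+\frac{p(f-1)^2}{\delta}\le2p\Big(1+\frac1\delta\Big)\eta(f).
\]
Let $T$ be the number of coins tossed. The event $\{T\ge j\}$ is determined by the earlier coins, so it is independent of $X_j$. The chain rule gives
\[
\E\,D(P_X\|\Pi)\le\E T\cdot2p(1+1/\delta)\,D(\tau\|\mu).
\]
By the same independence, $p\,\E T$ is the expected number of positions kept by a coin, which is at most $m$. This proves \eqref{eq:selkl}.

\emph{Step 4: the selected sample.} The density of $(X,F)$ with respect to $\mu^{\otimes(m+3k)}\otimes\Pi$ is
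\[
\prod_{j\text{ kept by a coin}}f(X_j)\prod_{j\text{ discarded by a coin}}\bar f(X_j).
\]
Hence $F\sim\Pi$, and given $F$ the entries of $X_F$ are independent. Those kept by a coin have law $\tau$, and the others have law $\mu$. If fewer than $3k$ positions are discarded, the conditional law of $X_F$ is $\tau^{\otimes m}$. Otherwise it is within $\sqrt{mD(\tau\|\mu)/2}$ of $\tau^{\otimes m}$ in total variation, by Lemma~\ref{lem:dv}.

The second case has probability $\Pr(Y\ge3k)$, where $Y$ counts the failures before the $m$th success of $\mathrm{Ber}(p)$ trials. Take $y=1/(2+2\delta)$, so that $y,\delta y\le1/2$ and $\E(1+y)^Y=(1-\delta y)^{-m}$. On $[0,1/2]$ we have $-\log(1-x)\le1.4x$ and $\log(1+x)\ge0.8x$. Markov's inequality gives
\[
\Pr(Y\ge3k)\le e^{1.4ky-2.4ky}=e^{-mk/(2m+2k)}\le e^{-\min\{m,k\}/4},
\]
which proves \eqref{eq:seltv}.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
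Under the assumptions of Theorem~\ref{thm:main}, let $(\tau,\mu)\sim\Gamma$ and $Z\sim\tau^{\otimes m}$. For any fixed randomized map $\sA$, subsample aggregation on samples from $\mu$ satisfies
\[
\E L_\mu(\widehat W)\le\E L_\mu(\sA(Z))+\cR .
\]
The tuning-free variant satisfies this with $\sqrt2\,\cR+2\sigma/\sqrt k$ in place of $\cR$, where $\ve=D_\Gamma$.
\end{lemma}

\begin{proof}
Fix $(\tau,\mu)$ and write $D=D(\tau\|\mu)$. Condition on the pool $X$ and on all candidates $W_F$. These are independent of the validation set, so Lemma~\ref{lem:agg} applies with $P=P_X$. Because $P_X$ depends only on $X$, drawing $F\sim P_X$ and returning $W_F$ has the same law as running $\sA$ on $X_F$. Risks lie in $[0,1]$, so Lemma~\ref{lem:select} gives
\[
\E L_\mu(\widehat W)\le\E L_\mu(\sA(Z))+\frac{2m(m+k)D}{k\beta}+\frac{\beta\sigma^2}{2k}
+e^{-\min\{m,k\}/4}\sqrt{\frac{mD}{2}}+m\,\mathsf E_{1+k/m}(\tau\|\mu).
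\]
Average over $\Gamma$ and apply Jensen's inequality. With the stated $\beta$, each of the two terms that contain $\beta$ contributes at most $\sigma\sqrt{m(m+k)\ve}/k$. For the tuning-free rule, these two terms are replaced by $2\sqrt2\,\sigma\sqrt{m(m+k)D_\Gamma}/k+2\sigma/\sqrt k$.
\end{proof}

\section{Proofs for Section~\ref{sec:ml}}

\subsection{Proof of Proposition~\ref{prop:false}}
\propfalse*

\begin{proof}
Take $n=1$ and samples in $\{0,1\}$. Write $\delta_0,\delta_1$ for the point masses.

(i) Let $\tau=\delta_0$, $\mu=\mathrm{Ber}(1/(m+1))$ and $\ell(w,s)=w$. The base learner returns the largest of its samples. The mutual information is $0$, and $D(P_{Z_1}\|Q_{Z_1})=m\log(1+1/m)\le1$. The gap is $1-(1+1/m)^{-m}\ge1/2$.

(ii) Let $\cT=\cU$ be uniform on $\{\delta_0,\delta_1\}$, and let $\theta=S_{1,1}$ and $\ell(w,s)=\mathbf 1\{w\ne s\}$. The mutual information is $\log2$, the divergence is $0$, and the gap is $1/2$.

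(iii) Let $\cT$ be concentrated on $\delta_0$, let $\cU$ be uniform on $\{\delta_0,\delta_1\}$, and let $\ell(w,s)=s$ with $\theta$ constant. The mutual information is $0$, the divergence is $\log2$, and the gap is $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\thmmain*

\begin{proof}
Assume $\cI<\infty$. Extend the probability space so that $(\tau_i,\mu_i)_{i\le n}$ are i.i.d.\ from $\Gamma$, with $Z_i\sim\tau_i^{\otimes m}$ given these pairs. Put
\[
\bar L=\frac1n\sum_{i=1}^n\E L_{\mu_i}(W_i).
\]
We first compare $\bar L$ with the empirical meta-risk. Condition on all the pairs. Let $P$ be the conditional law of $(W_{1:n},Z_{1:n})$, and let $Q=P_{W_{1:n}|\tau_{1:n}}\otimes\bigotimes_i\mu_i^{\otimes m}$. Under $Q$ the $nm$ samples are independent of each other and of $W_{1:n}$. Hence
\[
\frac1{nm}\sum_{i,j}\big(L_{\mu_i}(W_i)-\ell(W_i,S_{i,j})\big)
\]
is centered and $\sigma/\sqrt{nm}$-sub-Gaussian under $Q$. By the chain rule, the average of $D(P\|Q)$ over the pairs is $\cI+nmD_\Gamma$. Lemma~\ref{lem:dv} and Jensen's inequality give
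\begin{equation}\label{eq:within}
\bar L-\E L_{Z_{1:n}}(\theta)\le\sqrt{2\sigma^2\big(\cI/(nm)+D_\Gamma\big)} .
\end{equation}

Next, let $(\tau,\mu)\sim\Gamma$ and $Z\sim\tau^{\otimes m}$ be independent of training. Given $(Z_{1:n},\theta)$, either choice of $\sA$ is a fixed randomized map, so Lemma~\ref{lem:transfer} applies. It remains to compare $\E L_\mu(\sA(Z))$ with $\bar L$.

For the refitted map, replacing $(\tau_i,\mu_i,Z_i)$ by the independent copy $(\tau,\mu,Z)$ preserves the joint law. Given that the index $i$ is chosen, $(\mu,\sA(Z))$ therefore has the law of $(\mu_i,W_i)$. So $\E L_\mu(\sA(Z))=\bar L$.

For the frozen map, let $q(\theta,z,\mu)=\E_{W\sim P_{W|z,\theta}}L_\mu(W)\in[0,1]$. The law of $(\theta,(Z,\mu))$ is the product of the marginals of $(\theta,(Z_i,\mu_i))$. Moreover $I(\theta;Z_i,\mu_i)=I(\theta;Z_i)$, since $\mu_i\to Z_i\to\theta$ is a Markov chain. By Lemma~\ref{lem:dv} applied to $q$,
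\[
\E L_\mu(\sA(Z))-\bar L\le\frac1n\sum_{i=1}^n\sqrt{\frac{I(\theta;Z_i)}{2}}\le\sqrt{\frac{I(\theta;Z_{1:n})}{2n}} .
\]
The last step uses Jensen's inequality and the independence of the $Z_i$. Combining these comparisons with \eqref{eq:within} and Lemma~\ref{lem:transfer} proves all the claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We use the following family here and in Appendix~\ref{app:rllower}. For $g\in\{1,\dots,N\}$ and $b\in[0,1]$, let $\nu_{g,b}$ have density $1+bs_g$ with respect to the uniform law on $\{\pm1\}^N$. Its divergence from the uniform law is
\[
\psi(b):=\tfrac{1+b}{2}\log(1+b)+\tfrac{1-b}{2}\log(1-b).
\]
We have $\psi(b)\le b^2$ and $\psi'(b)=\operatorname{artanh}b\ge b$. By Chernoff's bound, the mean of $m$ uniform signs is at least $b$ with probability at most $e^{-m\psi(b)}$.

\thmminimax*

\begin{proof}
For the upper bound, use $\gap\le1$ and Theorem~\ref{thm:main} with $\sigma=1/2$. Since $e^{-j/4}\le j^{-1/2}$ for $j\ge1$, the first two terms of $\cR$ are each at most $(1+m/k)\sqrt\ve$. The extra term $1/\sqrt k$ of the tuning-free variant is at most $2/\sqrt m$ if $k\ge m/4$, and at most $\sqrt{m\ve/k}$ if $\ve\ge1/m$. So that variant has the same order.

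For the lower bound, it suffices to give a problem for each term. In all of them $\theta$ is constant, so $\cI\le n\,\Ent(W_1|\tau_1)$. The training data are independent of the test task and can be regarded as randomness of the procedure. Write $\delta=k/m$ and $\bar m=m+4k$.

\emph{The information term.} Let $N=\min\{\lfloor B\rfloor,m\}$. Both environments consist of the uniform law on $\{1,\dots,N\}\times\{\pm1\}$. For $w\in\{\pm1\}^N$ let $\ell(w,(x,y))=(1-yw_x)/2$, so every hypothesis has risk $1/2$. The base learner minimizes the empirical risk, and $\Ent(W_1)\le N\log2\le B$. Let $Y=\sum_{j\le m}y_j\mathbf 1\{x_j=1\}$ and $v=m/N\ge1$. Then $\E Y^2=v$ and $\E Y^4\le v+3v^2\le4v^2$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt v/2$. Hence
\[
\gap=\frac{N}{2m}\,\E|Y|\ge\frac14\sqrt{\frac Nm}.
\]

\emph{The shift term when $\delta\ge1/4$.} Take one hypothesis with $\ell(w,s)=s$, and let $\mu=\mathrm{Ber}(1/2)$ and $\tau=\mathrm{Ber}((1-\alpha)/2)$ with $\alpha=\sqrt\ve/4$. Then $D(\tau\|\mu)=\psi(\alpha)\le\ve$ and $d\tau/d\mu\le5/4\le1+\delta$. The gap is $\sqrt\ve/8$, and $1+m/k\le5$.

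\emph{The shift term when $\delta<1/4$.} We choose the number of tasks so that $m$ training samples identify the task but $\bar m$ test samples do not. Set
\[
\alpha=\min\{\delta,\sqrt{\ve/2}\},\qquad b=\frac{\alpha}{32\delta},\qquad
\lambda=\frac{mb\alpha}{8}=4kb^2,\qquad N=\big\lceil e^{m\psi(b)+3\lambda}\big\rceil .
\]
The hypotheses of the theorem give $m\alpha^2\ge2^{12}$. Also $b\le1/32$ and $\lambda=m\alpha^2/(256\delta)\ge16/\delta\ge64$. With $g$ uniform, couple the training task $\nu_{g,b+\alpha}$ with the test task $\nu_{g,b}$. Their density ratio is at most $1+\alpha\le1+\delta$, so $u_\Gamma=0$. Bounding KL by $\chi^2$ gives $D_\Gamma\le\alpha^2/(1-b^2)\le\ve$.

The hypotheses are $1,\dots,N$ and $\bot$, with $\ell(w,s)=(1-s_w)/2$ and $\ell(\bot,s)=1/2$. The test risk of $w$ is $\frac12-\frac b2\mathbf 1\{w=g\}$. The base learner returns the first coordinate whose empirical mean is at least $a=b+\alpha/2$, or $\bot$ if there is none. By Hoeffding's inequality it returns $\bot$ with probability at most $e^{-m\alpha^2/8}\le0.1$. Therefore
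\begin{equation}\label{eq:train}
\E L_{Z_{1:n}}(\theta)\le\tfrac12-0.45\,b .
\end{equation}
Since $m\psi(a)\ge m\psi(b)+mb\alpha/2=m\psi(b)+4\lambda$, it returns a coordinate other than $g$ with probability at most $(N-1)e^{-m\psi(a)}\le e^{-\lambda}$. As $m\psi(b)\le mb^2=\lambda/(4\delta)\le\lambda^2/64$,
\[
\Ent(W_1|\tau_1)\le\log3+e^{-\lambda}\log N\le\log3+e^{-\lambda}(\lambda^2/64+3\lambda+1)\le2 .
\]
So the problem is admissible.

Now take any procedure with $\bar m\le2m$ test samples $S^1,\dots,S^{\bar m}$. Their log-likelihood ratio against the uniform law is $\Lambda_g=\sum_j\log(1+bS^j_g)$. Under $\nu_{g,b}$,
\[
\E\Lambda_g=\bar m\psi(b)\le m\psi(b)+\lambda,\qquad
\operatorname{Var}\Lambda_g=\bar m(1-b^2)\operatorname{artanh}^2b\le2mb^2 ,
\]
where we used $\operatorname{artanh}b\le\sinh(\operatorname{artanh}b)=b/\sqrt{1-b^2}$. Let $\kappa=m\psi(b)+2\lambda$, and let $P_0$ denote probability when the samples are uniform. Changing measure on $\{\Lambda_g\le\kappa\}$ and applying Chebyshev's inequality gives
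\[
\Pr(\widehat W=g)\le\Pr(\Lambda_g>\kappa)+\frac{e^\kappa}{N}\sum_{g'=1}^NP_0(\widehat W=g')
\le\frac{128}{m\alpha^2}+e^{-\lambda}\le0.1 .
\]
The test risk is thus at least $\frac12-0.05\,b$. Together with \eqref{eq:train},
\[
\gap\ge0.4\,b=\frac1{80}\min\Big\{1,\frac mk\sqrt{\frac\ve2}\Big\}.
\]

\emph{The coverage term.} Assume $u>0$. Let $q=\min\{u,1/m\}/17$, $q'=qm/(8\bar m)$ and $N\ge2^{\bar m+3}/(mq)$. With $g$ uniform, a sample consists of $S\sim\nu_{g,1}$ and an independent tag. The tag equals $g$ with probability $q$ in training and $q'$ at test time, and is blank otherwise. Tasks are coupled through $g$, and the hypotheses and loss are as in the previous problem.

We have $u_\Gamma\le q\le u$ and $D_\Gamma\le q\log(q/q')=q\log(8+32\delta)$. If $\delta\ge1/4$, then $8+32\delta\le(1+\delta)^{17}$, so $D_\Gamma\le u\log(1+\delta)\le\ve$. If $\delta<1/4$, then $D_\Gamma\le1/m\le\ve$.

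The base learner returns a nonblank tag if it sees one, and $\bot$ otherwise. Then $\Ent(W_1|\tau_1)\le\log2$, and the expected empirical risk is $\frac12(1-q)^m\le\frac12-\frac{mq}{4}$. At test time a nonblank tag appears with probability at most $\bar mq'$. When none appears, the likelihood ratio against uniform samples with blank tags is at most $2^{\bar m}$. Hence $\Pr(\widehat W=g)\le\bar mq'+2^{\bar m}/N\le mq/4$, and
\[
\gap\ge\frac{mq}{8}=\frac{\min\{1,mu\}}{136}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:rl}}

\subsection{Proof of Theorem~\ref{thm:rl}}
\thmrl*

\begin{proof}
Let $(\cM,\cM')\sim\Gamma$ be independent of training. Under $P_\theta\otimes\cT'^{\otimes n}$, the variable $\frac1n\sum_iJ_{\cM_i}(\theta)-\E_{\cM\sim\cT'}J_\cM(\theta)$ is centered and $V/(2\sqrt n)$-sub-Gaussian. The divergence of the true law of $(\theta,\cM_{1:n})$ from this product is $I(\theta;\cM_{1:n})+nD(\cT\|\cT')$. By Lemma~\ref{lem:dv},
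\begin{equation}\label{eq:rl1}
\E\Big[\frac1n\sum_iJ_{\cM_i}(\theta)\Big]-\E J_\cM(\theta)\le V\sqrt{\frac{I(\theta;\cM_{1:n})}{2n}+\frac{D(\cT\|\cT')}{2}} .
\end{equation}

Fix $\theta,\cM,\cM'$, and write $d=d(\cM,\cM')$, $P=P_{\phi|\cM,\theta}$ and $y(\phi)=J(\pi_\phi,\cM')/V$. Lemma~\ref{lem:dv}, applied to one episode of each fixed policy, gives
\begin{equation}\label{eq:rl2}
J_\cM(\theta)/V-\E_Py\le\sqrt{d/2}.
\end{equation}

Let $Q_t$ be the law of the output of the depth-$t$ tournament on $\cM'$, and let $j_t=\E_{Q_t}y$. Data processing gives $D(P\|Q_0)\le md$. In a match, the first candidate is kept with probability $y(\phi)$, and the independent second candidate is used with probability $1-j_t$. So $dQ_{t+1}=(1+y-j_t)\,dQ_t$, and
\[
\frac{dQ_t}{dQ_0}=e^{ty/2}\,\Psi(y),\qquad\Psi(x):=\prod_{s=0}^{t-1}(1+x-j_s)e^{-x/2}.
\]
Each factor is nonnegative and nondecreasing on $[0,1]$, because $0\le1+x-j_s\le2$.

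For $t\ge1$, let $d\widetilde Q\propto e^{ty/2}dQ_0$. Two nondecreasing functions of $y$ have nonnegative covariance, so
\[
j_t=\frac{\E_{\widetilde Q}[y\Psi(y)]}{\E_{\widetilde Q}\Psi(y)}\ge\E_{\widetilde Q}y\ge\frac2t\log\E_{Q_0}e^{ty/2}.
\]
The second inequality follows from the equality case of Lemma~\ref{lem:dv}. By the same lemma, the right-hand side is at least $\E_Py-2md/t$. By Jensen's inequality it is also at least $j_0$, and $j_0\ge\E_Py-\sqrt{md/2}$. Thus for every $t\ge0$,
\begin{equation}\label{eq:rl3}
\E_Py-j_t\le\min\big\{\sqrt{md/2},\ 2md/t\big\}.
\end{equation}
The right-hand sides of \eqref{eq:rl2} and \eqref{eq:rl3} are concave and nondecreasing in $d$. Average them over $\theta$ and $\Gamma$, and combine with \eqref{eq:rl1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rllower}}\label{app:rllower}
\thmrllower*

\begin{proof}
We treat the two terms separately. For the first, use two absorbing states: a good one with reward $1$ and a bad one with reward $0$. The initial state is good with probability $(1+\sqrt\ve)/2$ in training and $1/2$ at test time. Then $d=\psi(\sqrt\ve)\le\ve$ and the gap is $V\sqrt\ve/2$.

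For the second, let $N=16K$, $m'=\lfloor m/2\rfloor\ge m/3$, and
\[
\alpha^2=\frac{8\log(4N)}{m'}\le\frac{168\log K}{m}\le1 .
\]
The states are $\{\pm1\}^N$ together with the two absorbing states. The actions are the pairs in $\{1,\dots,N\}\times\{1,\dots,m'\}$. A task is indexed by a uniform action $a^*=(g,j)$. From a state in $\{\pm1\}^N$, the action $a^*$ earns $1$ and leads to the good state, and every other action earns $0$ and leads to the bad state. An episode thus returns $V$ if its first action is $a^*$, and $0$ otherwise. The initial distribution is $\nu_{g,\alpha}$ in training, and is uniform on $\{\pm1\}^N$ at test time. Coupling through $a^*$ gives $\rho\le2\rho'$ and $d=\psi(\alpha)\le\alpha^2$.

The base learner observes $m'$ initial states and selects the coordinate $\widehat g$ with the largest empirical mean. By Hoeffding's inequality at the threshold $\alpha/2$ and a union bound, $\Pr(\widehat g\ne g)\le Ne^{-m'\alpha^2/8}=1/4$. It then tries the $m'$ actions $(\widehat g,\cdot)$, and returns a rewarded one if there is one. Its expected return on training tasks is at least $3V/4$.

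Consider any test-time procedure, and append one episode of its final policy. Couple this run with a run in which no action is rewarded, using the same initial states and internal randomness. The second run is independent of $a^*$, and the two agree until $a^*$ is played as the first action of an episode. So $a^*$ is ever played as a first action with probability at most $(Km+1)/(Nm')\le1/4$. The gap is at least $V/2$.

Finally, use this coupled pair with probability $w=\min\{1,\ve/\alpha^2\}$, and otherwise use one zero-reward MDP in both environments. Then $\E_\Gamma d\le\ve$ and
\[
\gap\ge\frac{wV}{2}\ge\frac V2\min\Big\{1,\frac{m\ve}{168\log K}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:offline}}
\coroffline*

\begin{proof}
For a logged episode $\omega$, use the loss
\[
\ell(\phi,\omega)=1-\frac1V\Big(\sum_{h=0}^H\gamma^hr_h\Big)\prod_{h=0}^H\frac{\pi_\phi(a_h|s_h)}{\pi_b(a_h|s_h)} .
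\]
It lies in $[1-C,1]$, so it is $C/2$-sub-Gaussian. Its mean in $\cM'$ is $1-J(\pi_\phi,\cM')/V\in[0,1]$. The episode laws of $\cM$ and $\cM'$ have divergence at most $d(\cM,\cM')$. Lemma~\ref{lem:transfer}, applied given $\theta$, yields
\[
\E\big[\E_Py\big]-\E\,y(\widehat\phi)\le\cR
\]
in the notation of the proof of Theorem~\ref{thm:rl}. Use this in place of \eqref{eq:rl3}, together with \eqref{eq:rl1} and \eqref{eq:rl2}.
\end{proof}

\end{document}
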